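\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\pf}{\noindent\emph{Proof}: }
\newcommand{\epf}{\hspace*{\fill}\rule{1.5ex}{1.5ex}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Optimal Spacing Error in Distributed Average Tracking for Double-integrator Agents with Latency and Bounded Acceleration Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double-integrator agents in $\re^p$ are to track the average of input signals whose accelerations differ pairwise by at most $A$ in the Euclidean norm, with no bound on their common part. Without latency this can be done exactly. We suppose that information takes time $h$ to cross each edge of a fixed, known, connected undirected graph, over otherwise perfect links. We determine how close neighbors can be kept in steady state by any deterministic algorithm with bounded tracking errors, on the worst graph of radius at most $\rho$.
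In units of $Ah^2/2$, the optimal spacing error equals $\rho$ for $p=1$. For fixed $p$ it is $(\lambda_p+o(1))\rho$, where $\lambda_p$ is the projection constant of Euclidean space, so that $\lambda_2=4/\pi$ and $\lambda_3=3/2$. Its supremum over all dimensions is exactly $\sum_{k<\rho}\sqrt{2k+1}$, and its order is $\rho\sqrt{\min\{p,\rho\}}$ uniformly in $p$ and $\rho$. For linear algorithms the optimum is exactly $\rho^2$.
The upper bounds come from a filter that averages the centers of nested sets of input accelerations. Each agent measures its own position, but needs neither velocity measurements nor correct initialization.
\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, every agent of a network holds a time-varying input signal and must follow the average of all the signals while interacting only with its neighbors. When the agents are vehicles that follow the average in formation, two errors matter. The tracking error is the distance of an agent from the average. The spacing error is the distance between two neighbors after the formation offsets are subtracted, and it decides whether they collide or lose contact. This paper determines how small the spacing error can be when the links have latency.

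Linear algorithms generally track time-varying signals with a residual error; see the survey \cite{kia}. A nonsmooth algorithm that is exact for signals with bounded derivatives is given in \cite{chen2012}, and double-integrator agents with bounded input accelerations are treated in \cite{chen2015}. Ghapani, Ren, Chen and Song \cite[Theorem 3.3]{ghapani} remove the velocity measurements for correctly initialized agents. They also enlarge the input class: only the Euclidean \emph{deviations} among the input accelerations need to be bounded. Exact algorithms of arbitrary order under deviation bounds are developed in \cite{edcho,redcho}. These exactness results assume instantaneous interaction. Ref.~\cite{moradian} allows a communication delay and bounds the tracking error of a particular linear algorithm.

Limits on the error between neighbors have been studied in other models. Ref.~\cite{bamieh} treats linear feedback on lattices under stochastic disturbances. The closest result to ours is due to Farnam and Sarlette \cite{farnam}. For a chain of $N$ scalar double integrators with bounded disturbances, relative measurements and identical sampled controllers, which may be nonlinear and may communicate, they prove that the spacing error grows at least linearly in $N$. In gradient clock synchronization, a scalar first-order problem with uncertain delays and rate constraints, the optimal error between neighbors is logarithmic in the diameter \cite{fan,llw}. For vector data, dimension-independent contraction rates for agreement are obtained from midpoints of extreme pairs in \cite{fugger} and from smallest enclosing balls in \cite{melnyk}. Those rates concern the spread of all the values and not the difference across an edge.

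The input class of \cite{ghapani} raises a question that is absent for bounded accelerations. If the accelerations are bounded, all agents can act on the same old data, and latency causes no spacing error (Remark \ref{rem:bounded}). If only the deviations are bounded, each agent must react at once to its own input, since the common acceleration can be arbitrarily large. The agents then have to reconcile their reactions while the data are still spreading. To our knowledge, the optimal cost of doing so, and its dependence on the dimension, have not been determined.

Our contribution has two parts. First, we give a controller and filter that use no velocity measurements and work from any initial state. On every graph of radius $\rho$, their spacing error can be brought arbitrarily close to, or below,
\[
\frac{Ah^2}{2}\sum_{k=0}^{\rho-1}\min\{\lambda_p,\sqrt{2k+1}\},
\]
where $A$ bounds the deviations and $h$ is the latency per edge. Second, we prove lower bounds for all deterministic algorithms with bounded tracking errors, including heterogeneous and time-varying ones with unlimited control effort. On the worst graph, the displayed bound is exact for $p=1$, exact in the supremum over $p$, asymptotically exact for each fixed $p$, and always correct up to an absolute factor. Thus the optimal error grows as $\rho$ in fixed dimension and as $\rho^{3/2}$ in high dimension. For linear algorithms we show that it grows as $\rho^2$. We also find the optimal order of the velocity mismatch between neighbors.

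Several classical ideas enter the proofs. The constant $\lambda_p$ is known as the Lipschitz constant of the Steiner point, which is the best possible for a selector of convex bodies \cite{py}. Averaging a nonlinear map over translations goes back to \cite{lind}. One family of extremal networks is built from a periodic version of de Bruijn's multigrids \cite{debruijn}. The bound for linear algorithms adapts the fact that graphs of large girth and degree at least three fail property A \cite{willett}.

{\it Notations:} The Euclidean norm and its operator norm are written $\|\cdot\|$. We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants. Integrals in $\xi$ are over the unit sphere of $\re^p$ with its uniform probability measure, and
\[
\lambda_p=p\int|\xi_1|\,d\xi=\frac{2\,\Gamma(p/2+1)}{\sqrt{\pi}\,\Gamma((p+1)/2)} .
\]
Hence $\lambda_1=1$, $\lambda_2=4/\pi$, $\lambda_3=3/2$ and $1\le\lambda_p\le\sqrt p$.

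\section{Problem Statement}

Consider $n\ge2$ agents and their input signals, described by
\begin{equation}\label{plant}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad \ddot r_i=a_i,\qquad i=1,\dots,n,
\end{equation}
where all variables take values in $\re^p$. Let $\bar r$, $\bar v$ and $\bar a$ be the averages of $r_i$, $\dot r_i$ and $a_i$ over the agents. The \emph{initial data} are the values of $x_i,v_i,r_i,\dot r_i$ at $t=0$. Constants $A,h>0$ are fixed throughout.

\begin{assumption}\label{as:graph}
The interaction graph $G$ is fixed, undirected and connected.
\end{assumption}

Let $d_{ij}$ be the hop distance and $B_i^k=\{l:d_{il}\le k\}$. The radius of $G$ is $\rho=\min_i\max_jd_{ij}$ and its diameter is $D=\max_{i,j}d_{ij}$, so $\rho\le D\le2\rho$. A \emph{profile} $b=(b_1,\dots,b_n)\in(\re^p)^n$ is \emph{admissible} if $\|b_i-b_j\|\le A$ for all $i,j$. The next assumption is the input class of \cite[Assumption 3.1]{ghapani}.

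\begin{assumption}\label{as:input}
The input $a=(a_1,\dots,a_n)$ is measurable and locally bounded, and $a(t)$ is admissible for every $t\ge0$.
\end{assumption}

An \emph{algorithm} is a deterministic rule that assigns a trajectory of \eqref{plant} to the initial data and the input. It may be designed for the given $G,p,A,h$, and is subject only to the following constraint.

\begin{assumption}\label{as:delay}
For fixed initial data, $x_i(t)$ and $v_i(t)$ are determined by the values $a_l(t')$ with $0\le t'\le t-d_{il}h$, $l=1,\dots,n$.
\end{assumption}

This holds whenever everything that an agent senses or receives from a neighbor is at least $h$ old. Memory, message size, control effort and an agent's measurements of its own state are unrestricted.

We call an algorithm a \emph{tracking algorithm} if, for zero initial data and every input, $x_i-\bar r$ and $v_i-\bar v$ are bounded in time. The bounds may depend on the input. Its \emph{spacing error} and \emph{velocity mismatch} are
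\[
S=\sup_a\limsup_{t\to\infty}\max_{d_{ij}=1}\|x_i-x_j\|,\qquad
W=\sup_a\limsup_{t\to\infty}\max_{d_{ij}=1}\|v_i-v_j\|,
\]
again for zero initial data. Our lower bounds therefore hold even under correct initialization, while our upper bounds will hold for all initial data.

Let $S^*(G,p)$ and $W^*(G,p)$ be the infima of $S$ and $W$ over tracking algorithms. Let $S_p(\rho)$ and $W_p(\rho)$ be their suprema over graphs of radius at most $\rho$. An algorithm is \emph{linear} if, for zero initial data, each $x_i(t)$ is the restriction of a linear function of $a$. We define $S_p^{\rm lin}(\rho)$ in the same way as $S_p(\rho)$, using linear tracking algorithms only.

We use the following known facts.

\begin{lemma}[see \cite{schneider}]\label{lem:centers}
Let $X\subset\re^p$ be finite and nonempty, and let $c(X)$ and $R(X)$ be the center and radius of its smallest enclosing ball. Then $c(X)$ is a convex combination of points of $X$ at distance $R(X)$ from $c(X)$. The Steiner point ${\rm st}(X)=p\int\xi\max_{x\in X}\langle\xi,x\rangle\,d\xi$ also lies in the convex hull of $X$. Both centers depend continuously on the points.
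\end{lemma}

\begin{lemma}[\cite{es}]\label{lem:girth}
For every $d\ge3$ there are finite $d$-regular graphs of arbitrarily large girth.
\end{lemma}

\begin{lemma}[\cite{kashin}; see also \cite{ball}]\label{lem:kashin}
There is an absolute constant $\kappa_0>0$ such that, for every $p$, some orthogonal matrix $U$ satisfies $\|y\|_1+\|Uy\|_1\ge\kappa_0\sqrt p\,\|y\|$ for all $y\in\re^p$.
\end{lemma}

\section{Velocity free tracking with small spacing error in the presence of latency}\label{sec:upper}

After $k$ hops, agent $i$ knows a past profile $b$ on $B_i^k$. We first specify the estimate $\Phi_i^k(b)$ of the average that it forms from these data. Let $X_i^m=\{b_l:l\in B_i^m\}$. For $0\le k<\rho$, put
\begin{equation}\label{rule}
\Phi_i^k(b)=\frac1{2k+1}\Big[b_i+2\sum_{m=1}^k Z(X_i^m)\Big],
\end{equation}
where $Z={\rm st}$ if $\lambda_p\le\sqrt{2k+1}$ and $Z=c$ otherwise. For $\rho\le k<D$, put $\Phi_i^k(b)=b_o$, where $o$ is a fixed agent within distance $\rho$ of all the others. For $k\ge D$, let $\Phi_i^k(b)$ be the average of $b$. In every case $\Phi_i^k(b)$ depends only on the entries in $B_i^k$ and lies in their convex hull. Define the nonincreasing sequence
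\[
\sigma_k=\frac{\min\{\lambda_p,\sqrt{2k+1}\}}{2k+1}\quad(k<\rho),\qquad \sigma_k=0\quad(k\ge\rho).
\]

\begin{lemma}\label{lem:rule}
If $b$ is admissible and $d_{ij}=1$, then $\|\Phi_i^k(b)-\Phi_j^k(b)\|\le A\sigma_k$ for all $k\ge0$.
\end{lemma}

\pf
Only $k<\rho$ needs proof. Since $Z(X_i^0)=b_i$, we can write $(2k+1)(\Phi_i^k-\Phi_j^k)$ as the following sum of $2k+1$ differences:
\begin{equation}\label{zigzag}
\sum_{m=0}^{k-1}\big[Z(X_i^m)-Z(X_j^{m+1})\big]+\sum_{m=0}^{k-1}\big[Z(X_i^{m+1})-Z(X_j^m)\big]+\big[Z(X_i^k)-Z(X_j^k)\big].
\end{equation}
Because $i$ and $j$ are neighbors, $X_i^m\subseteq X_j^{m+1}$ and $X_j^m\subseteq X_i^{m+1}$.

First, let $Z=c$. By Lemma \ref{lem:centers}, there is a random point $\zeta_X$ of $X$ such that $\mathbb E\|\zeta_X-y\|^2=R(X)^2+\|c(X)-y\|^2$ for all $y$. Taking $y=c(Y)$, or taking for $y$ an independent point $\zeta_Y$, gives respectively
\begin{align}
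\|c(X)-c(Y)\|^2&\le R(Y)^2-R(X)^2&&\text{if }X\subseteq Y,\label{nested}\\
\|c(X)-c(Y)\|^2&\le A^2-R(X)^2-R(Y)^2&&\text{if }{\rm diam}(X\cup Y)\le A.\label{last}
\end{align}
By \eqref{nested} and telescoping, the squared norms of the first $2k$ differences in \eqref{zigzag} add up to at most $R(X_i^k)^2+R(X_j^k)^2$. By \eqref{last}, all $2k+1$ squared norms add up to at most $A^2$. The Cauchy--Schwarz inequality bounds the norm of \eqref{zigzag} by $A\sqrt{2k+1}$.

Second, let $Z={\rm st}$. On the real line, $c(X)\pm R(X)$ are the extreme points of $X$, so \eqref{nested} and \eqref{last} hold with all squares removed. The same telescoping bounds \eqref{zigzag} by $A$ for scalar data. In $\re^p$, the symmetry $\xi\mapsto-\xi$ gives ${\rm st}(X)=p\int\xi\,c(\langle\xi,X\rangle)\,d\xi$. Hence \eqref{zigzag} equals $p\int\xi\,\varphi(\xi)\,d\xi$ with $|\varphi|\le A$. Its inner product with any unit vector is at most $\lambda_pA$.
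\epf

The filter replaces each estimate by a better one as the data arrive. A \emph{schedule} consists of integers $0=k_0<k_1<\dots<k_J$ with $k_J\ge D$, and widths $\eta_1,\dots,\eta_J>0$ with $k_mh+\eta_m\le k_{m+1}h$ for $1\le m<J$. Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put
\[
\chi_m(\tau)=\chi\Big(\frac{\tau-k_mh}{\eta_m}\Big),\qquad \Delta_i^m=\Phi_i^{k_m}-\Phi_i^{k_{m-1}} .
\]
With $a(t)=0$ for $t<0$, agent $i$ runs the filter
\begin{align}
\hat a_i(t)&=a_i(t)+\sum_{m=1}^J\int_{k_mh}^{k_mh+\eta_m}\big(\tau\chi_m(\tau)\big)''\,\Delta_i^m\big(a(t-\tau)\big)\,d\tau,\label{filter}\\
y_i(t)&=\bar r(0)+t\bar v(0)+\int_0^t(t-t')\,\hat a_i(t')\,dt'.\label{ref}
\end{align}
The agents relay all input data. Then $\hat a_i(t)$ is available to agent $i$ at time $t$, and so is $y_i(t)$ once $t\ge Dh$. The control law is $u_i=\hat a_i$ for $t<Dh$, and afterwards
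\begin{equation}\label{control}
u_i=\hat a_i-2(x_i-y_i)+\upsilon_i,\qquad \dot\upsilon_i=-\upsilon_i+x_i-y_i,\qquad\upsilon_i(Dh)=0 .
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:graph} and \ref{as:input}, \eqref{filter}--\eqref{control} is a tracking algorithm that satisfies Assumption \ref{as:delay}. Put
\[
\bar S=\frac{Ah^2}{2}\sum_{k=0}^{\rho-1}\min\{\lambda_p,\sqrt{2k+1}\}.
\]
The following bounds hold, and they remain valid for arbitrary initial data.
\begin{itemize}
\item[(a)] Let $\varepsilon>0$. If $k_m=m$, $J=D$, and $\eta_m=\eta$ is small enough, then
\[
S\le\bar S+\varepsilon,\qquad \limsup_{t\to\infty}\|x_i-\bar r\|\le\tfrac12Ah^2D^2+\varepsilon .
\]
\item[(b)] If $k_m=2^{m-1}$ and $\eta_m=k_mh$ for $1\le m\le J=1+\lceil\log_2D\rceil$, then
\begin{gather*}
S\le16\bar S,\qquad W\le28Ah\sum_{k<\rho}\sigma_k,\\
\limsup_{t\to\infty}\|x_i-\bar r\|\le8Ah^2D^2,\qquad\limsup_{t\to\infty}\|u_i-a_i\|\le7AJ .
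\end{gather*}
\end{itemize}
\end{theorem}

\pf
We first represent the errors as integrals and then estimate them.

For $t\ge Dh$, each component of $(x_i-y_i,\,v_i-\dot y_i,\,\upsilon_i)$ obeys an autonomous linear system with the Hurwitz characteristic polynomial $s^3+s^2+2s+1$. It therefore suffices to prove the bounds with $y_i,\dot y_i,\hat a_i$ in place of $x_i,v_i,u_i$. Define
\[
\Psi_i(\tau,b)=b_i+\sum_{m=1}^J\chi_m(\tau)\Delta_i^m(b).
\]
This is a convex combination of $\Phi_i^{k_{m-1}}(b)$ and $\Phi_i^{k_m}(b)$ on the transition interval $[k_mh,k_mh+\eta_m]$, and it equals $\Phi_i^{k_m}(b)$ from then until the next transition. Integrating \eqref{filter} twice gives
\begin{equation}\label{repr}
y_i(t)-\bar r(t)=\int_0^t\tau\big[\Psi_i(\tau,a(t-\tau))-\bar a(t-\tau)\big]\,d\tau .
\end{equation}
The error $\dot y_i-\bar v$ is the same integral with integrand $\Psi_i-\bar a+\tau\partial_\tau\Psi_i$, where $\partial_\tau$ acts on the first argument. Both integrands are bounded and vanish for $\tau\ge k_Jh+\eta_J$. Hence the algorithm is a tracking algorithm. Since $\|\Psi_i-\bar a\|\le A$, we get $\|y_i-\bar r\|\le A(k_Jh+\eta_J)^2/2$, which yields both bounds on $x_i-\bar r$.

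Now let $d_{ij}=1$. In case (a), Lemma \ref{lem:rule} gives $\|\Psi_i-\Psi_j\|\le A\sigma_{\lfloor\tau/h\rfloor}$ outside the transition intervals, and $\|\Psi_i-\Psi_j\|\le A$ inside them. As $\int_{kh}^{(k+1)h}\tau\,d\tau=(2k+1)h^2/2$, it follows from \eqref{repr} that $\|y_i-y_j\|\le\bar S+AD\eta(Dh+\eta)$.

In case (b), $k_{m-1}\ge\lfloor\tau/(4h)\rfloor$ and $\tau\chi_m'(\tau)\le3$ on the $m$th transition interval. Thus, for all $\tau\ge0$,
\[
\|\Psi_i-\Psi_j\|\le A\sigma_{\lfloor\tau/(4h)\rfloor},\qquad
\tau\|\partial_\tau(\Psi_i-\Psi_j)\|\le6A\sigma_{\lfloor\tau/(4h)\rfloor}.
\]
Integration gives the bounds on $S$ and $W$. Finally, $\|\Delta_i^m\|\le A$ and
$\int|(\tau\chi_m)''|\,d\tau\le2+\int_0^1(1+s)|6-12s|\,ds=13/2$, so $\|\hat a_i-a_i\|\le7AJ$.
\epf

\begin{remark}\label{rem:bounded}
Suppose that $\|a_i\|\le A'$ for all $i$. Use the schedule $(k_0,k_1)=(0,D)$, and replace both $\Phi_i^0$ and the first term of \eqref{filter} by zero. Then all $y_i$ coincide, and $\|y_i-\bar r\|\le A'(Dh+\eta_1)^2/2$. So the optimal spacing error for bounded accelerations is zero. The lower bounds below are entirely the cost of passing to bounded deviations.
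\end{remark}

\section{Lower bounds on the spacing error in the absence of restrictions on the controller}\label{sec:lower}

The following theorem shows that the algorithm of Section \ref{sec:upper} is optimal on the worst graph.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:delay} hold, let $p,\rho\ge1$, and put $\nu=\min\{p,\rho\}$.
\begin{itemize}
\item[(i)] $S_1(\rho)=Ah^2\rho/2$. For each fixed $p$, $\displaystyle\lim_{\rho\to\infty}S_p(\rho)/\rho=\lambda_pAh^2/2$.
\item[(ii)] $\displaystyle\sup_{p\ge1}S_p(\rho)=\frac{Ah^2}{2}\sum_{k=0}^{\rho-1}\sqrt{2k+1}$.
\item[(iii)] $S_p(\rho)\asymp Ah^2\rho\sqrt\nu$ and $W_p(\rho)\asymp Ah\sqrt\nu\,\ln(1+\rho/\nu)$. The algorithm of Theorem \ref{thm:upper}(b) attains both orders at once.
\end{itemize}
\end{theorem}

The proof uses three lemmas. The first reduces an arbitrary algorithm to a family of static maps.

\begin{lemma}\label{lem:window}
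Fix a tracking algorithm and an integer $K\ge1$. Let either $s>S$ and $w_k=(2k+1)h^2/2$, or $s>W$ and $w_k=h$. Then there are a finite constant $E$ and $\re^p$-valued maps $F_i$, defined on the $K$-tuples $(b^0,\dots,b^{K-1})$ of admissible profiles, such that:
\begin{itemize}
\item[(F1)] $F_i$ depends only on the entries $b_l^k$ with $l\in B_i^k$;
\item[(F2)] $\|F_i-\sum_kw_kb_i^k\|\le E$;
\item[(F3)] $\|F_i-F_j\|\le s$ whenever $d_{ij}=1$.
\end{itemize}
If the algorithm is linear and $s>S$, the maps for the first choice of $w_k$ are affine.
\end{lemma}

\pf
We treat positions; the proof for velocities is the same. Take zero initial data. Given an input history on $[0,T-Kh]$, extend it by a \emph{window}, in which $a=b^k$ on $(T-(k+1)h,\,T-kh]$ for $0\le k<K$.

We claim that there are a history and a number $E_0$ such that, for every window, all tracking errors $\|x_i(T)-\bar r(T)\|$ are at most $E_0$ and all distances between neighbors at time $T$ are at most $s$. Otherwise we can append windows one after another so that the $m$th ends either with a tracking error above $m$ or with two neighbors more than $s$ apart. The resulting input satisfies Assumption \ref{as:input}, and one of the two events occurs infinitely often. The first contradicts the tracking property and the second contradicts $s>S$.

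Fix such a history. Then $\bar r(T)=r_*+\sum_kw_k\bar b^k$, where $\bar b^k$ is the average of $b^k$ and $r_*$ does not depend on the window. Put $F_i=x_i(T)-r_*$. Assumption \ref{as:delay} gives (F1). The claim gives (F3), and it gives (F2) because $\|\bar b^k-b_i^k\|\le A$.
\epf

A \emph{labelled graph} $H$ is a finite graph without isolated vertices, with loops and multiple edges allowed, in which each edge $e$ is oriented from $e^-$ to $e^+$ and carries a unit vector $\theta_e\in\re^p$. The \emph{sum} of a walk is obtained by adding $\theta_e$ for each forward step and $-\theta_e$ for each backward step. Define
\[
\mu(H)=\inf_g\max_e\|\theta_e+g(e^+)-g(e^-)\|,
\]
where $g$ ranges over the maps from the vertices to $\re^p$. The second lemma turns a labelled graph with small walk sums and large $\mu$ into a hard network.

\begin{lemma}\label{lem:network}
Let $H$ be a labelled graph and $\rho\ge1$. Suppose that, for $1\le q<2\rho$, the sum of every walk with at most $q$ steps has norm at most $L(q)$. Then
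\[
S_p(\rho)\ge\frac{Ah^2}{2}\,\mu(H)\sum_{k=0}^{\rho-1}\frac{2k+1}{L(2k+1)},\qquad
W_p(\rho)\ge Ah\,\mu(H)\sum_{k=0}^{\rho-1}\frac1{L(2k+1)} .
\]
\end{lemma}

\pf
We construct the network, then the inputs, and then average.

Let $Q=2\rho+1$. The graph $\tilde H$ has vertices $(u,z)$, where $u$ is a vertex of $H$ and $z$ assigns a residue modulo $Q$ to every edge of $H$. For each $e$ and $z$, it has an edge from $(e^-,z)$ to $(e^+,z+\mathbf 1_e)$ with label $\theta_e$. Since $Q\ge3$, this graph is simple. Its walks project to walks of $H$ with the same sums. The projection of a closed walk with fewer than $Q$ steps crosses every edge equally often in both directions, so such a walk has sum zero.

Form $G$ from $\tilde H$ by adding a hub and joining it to every vertex of $\tilde H$ by a separate path of $\rho$ edges. Then $G$ is connected and has radius at most $\rho$. For a vertex $l$ other than the hub, let $\beta(l)\in\tilde H$ be the end of the added path that contains $l$. Let $i\in\tilde H$, $k<\rho$ and $l\in B_i^k$. A shortest path from $i$ to $l$ avoids the hub, so some walk in $\tilde H$ with at most $k$ steps leads from $i$ to $\beta(l)$. Its sum $t_{il}$ does not depend on the choice of this walk.

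Take any tracking algorithm on $G$, and apply Lemma \ref{lem:window} with $K=\rho$. For $\mathbf c=(c_0,\dots,c_{\rho-1})\in(\re^p)^\rho$, say that $i\in\tilde H$ \emph{sees} $\mathbf c$ if
\begin{equation}\label{sees}
b_l^k=c_k+\frac{A\,t_{il}}{L(2k+1)}\qquad\text{for all }k<\rho\text{ and }l\in B_i^k .
\end{equation}
Consider an edge of $\tilde H$ from $i$ to $j$ that projects to $e$, and fix $k<\rho$. For $l\in B_i^k\cap B_j^k$ we have $t_{il}=\theta_e+t_{jl}$, since the difference is the sum of a closed walk with at most $2k+1<Q$ steps. Use this identity to extend $t_{il}$, and with it formula \eqref{sees}, to $l\in B_i^k\cup B_j^k$. Set $b_l^k=c_k=b_i^k$ at all remaining vertices. Any two of the vectors $t_{il}$ differ by the sum of a walk with at most $2k+1$ steps, so $b^k$ is admissible. With these profiles, $i$ sees $\mathbf c$ and $j$ sees $\mathbf c+\omega_e$, where $\omega_e=(A\theta_e/L(2k+1))_{k<\rho}$.

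Let $f_i(\mathbf c)$ be the value of $F_i-\sum_kw_kc_k$ when $i$ sees $\mathbf c$. It is well defined by (F1), and $\|f_i\|\le E$ by (F2). By (F3),
\begin{equation}\label{edge}
\|\Omega\theta_e+f_j(\mathbf c+\omega_e)-f_i(\mathbf c)\|\le s,\qquad \Omega=A\sum_{k<\rho}\frac{w_k}{L(2k+1)} .
\end{equation}
Let $g(u)$ be the average of $f_{(u,z)}(\sum_em_e\omega_e)$ over all $z$ and all integer vectors $(m_e)$ with entries in $\{1,\dots,N\}$. Replacing $z$ by $z+\mathbf 1_e$ does not change this average. Shifting the argument by $\omega_e$ changes it by at most $2E/N$. Averaging \eqref{edge} therefore gives
\[
\|\Omega\theta_e+g(e^+)-g(e^-)\|\le s+2E/N\qquad\text{for every }e.
\]
Hence $\Omega\mu(H)\le s+2E/N$. Let $N\to\infty$, and then let $s$ decrease to $S$ or to $W$.
\epf

The third lemma produces labelled graphs in a prescribed dimension.

\begin{lemma}\label{lem:grid}
Let $\xi_1,\dots,\xi_M\in\re^p$ be unit vectors, and let $\Lambda,\kappa>0$ satisfy
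\[
\sum_m\langle\xi_m,y\rangle^2\le\Lambda\|y\|^2,\qquad\sum_m|\langle\xi_m,y\rangle|\ge\kappa\|y\|\qquad\text{for all }y\in\re^p .
\]
For every $\varepsilon>0$ there is a labelled graph $H$ with $\mu(H)\ge1$ in which, for all $q$, the sum of every walk with at most $q$ steps has norm at most
\[
L(q)=(1+\varepsilon)\Big[\frac\Lambda\kappa(q+M)+\sqrt{\Lambda M}\Big].
\]
\end{lemma}

\pf
For a large number $N$, round $N\xi_m$ to an integer vector $n_m$. Let $P$ and $\Theta$ be the matrices with rows $n_m/N$ and $n_m/\|n_m\|$. As $N\to\infty$, both tend to the matrix with rows $\xi_m$. In particular, the $n_m$ span $\re^p$ for large $N$.

Cut $\re^p$ by the $M$ families of hyperplanes $\langle n_m,y\rangle+\gamma_m\in\ze$, choosing the offsets $\gamma_m$ so that no hyperplane belongs to two families. The cells are bounded convex polytopes. Translations by $\ze^p$ act freely on the cells and on their facets, with finitely many orbits. The vertices of $H$ are the orbits of cells, and its edges are the orbits of facets. A facet in family $m$ joins the two cells that it separates, is oriented along $n_m$, and has label $n_m/\|n_m\|$.

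First we bound $\mu(H)$. Let $\alpha_e>0$ be the area of the facet $e$, with $\alpha_e=1$ if $p=1$. The outer unit normals of a polytope, weighted by the facet areas, add up to zero. At each vertex $u$ of $H$ this says that $\sum_{e^-=u}\alpha_e\theta_e=\sum_{e^+=u}\alpha_e\theta_e$. Consequently, for every $g$,
\[
\sum_e\alpha_e\big\langle\theta_e,\ \theta_e+g(e^+)-g(e^-)\big\rangle=\sum_e\alpha_e ,
\]
which implies $\mu(H)\ge1$.

Second we bound the walk sums. A walk with at most $q$ steps lifts to a sequence of adjacent cells. Let $y$ and $y'$ be interior points of the first and last cells. The net number of crossings of family $m$ is
\[
z_m=\lfloor\langle n_m,y'\rangle+\gamma_m\rfloor-\lfloor\langle n_m,y\rangle+\gamma_m\rfloor .
\]
The sum of the walk is $\Theta^Tz$, and $\|z\|_1\le q$. Moreover, $z=P\delta+\zeta$ with $\delta=N(y'-y)$ and $\|\zeta\|_\infty\le1$. Thus
\[
\|P\delta\|_1\le q+M,\qquad\|\Theta^Tz\|\le\|\Theta\|\,\|P\|\,\|\delta\|+\|\Theta\|\sqrt M .
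\]
As $N\to\infty$, the limits of $\|\Theta\|$ and $\|P\|$ are at most $\sqrt\Lambda$, and the limit of $\min_{\|\delta\|=1}\|P\delta\|_1$ is at least $\kappa$. One large $N$ therefore gives the stated bound for all $q$.
\epf

\noindent\emph{Proof of Theorem \ref{thm:main}}:
All upper bounds on $S_p(\rho)$ follow from Theorem \ref{thm:upper}, since $\bar S$ increases with the radius and $\lambda_p\le\sqrt p$. The upper bound on $W_p(\rho)$ follows from Theorem \ref{thm:upper}(b) and
\[
\sum_{k<\rho}\sigma_k\le\sum_{k<\nu}\frac1{\sqrt{2k+1}}+\sum_{\nu\le k<\rho}\frac{\sqrt\nu}{2k+1}\le\sqrt{2\nu}+\frac{\sqrt\nu}2\ln\frac\rho\nu ,
\]
where the second sum is empty unless $\nu=p$. For the lower bounds we apply Lemma \ref{lem:network}.

(i) For $p=1$, a single loop with label $1$ has $\mu=1$ and $L(q)=q$. This gives $S_1(\rho)\ge Ah^2\rho/2$.

For fixed $p$, draw $\xi_1,\xi_2,\dots$ independently and uniformly from the unit sphere. By the law of large numbers and equicontinuity, almost surely
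\[
\frac1M\sum_{m\le M}\langle\xi_m,y\rangle^2\to\frac1p,\qquad\frac1M\sum_{m\le M}|\langle\xi_m,y\rangle|\to\frac{\lambda_p}p,
\]
uniformly over unit vectors $y$. So for every $\varepsilon>0$ some finite family satisfies the hypotheses of Lemma \ref{lem:grid} with $\Lambda/\kappa\le(1+\varepsilon)/\lambda_p$. We obtain $\mu\ge1$ and $L(q)\le(1+\varepsilon)^2q/\lambda_p+C$, where $C$ depends only on $p$ and $\varepsilon$. Hence $\liminf_{\rho\to\infty}S_p(\rho)/\rho\ge(1+\varepsilon)^{-2}\lambda_pAh^2/2$, and $\varepsilon$ is arbitrary.

(ii) By Lemma \ref{lem:girth}, take a $d$-regular graph $H$ of girth greater than $2\rho$. Let $p$ be its number of edges, so that it has $2p/d$ vertices. Orient the edges arbitrarily and label them with the standard basis of $\re^p$. A walk with at most $q<2\rho$ steps traces out a tree, and its sum equals that of the simple path between its ends in this tree. We may therefore take $L(q)=\sqrt q$.

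For any $g$, the $p\times p$ matrix with rows $\theta_e+g(e^+)-g(e^-)$ is the identity plus a matrix of rank at most $2p/d$. It acts as the identity on a subspace of dimension at least $p(1-2/d)$, so its squared Frobenius norm is at least $p(1-2/d)$. Some row thus has norm at least $\sqrt{1-2/d}$, and $\mu(H)\ge\sqrt{1-2/d}$. Letting $d\to\infty$ proves (ii).

(iii) Apply Lemma \ref{lem:kashin} in dimension $\nu$, and take for the $\xi_m$ the standard basis together with the rows of $U$. Then $M=2\nu$, $\Lambda=2$ and $\kappa=\kappa_0\sqrt\nu$. Lemma \ref{lem:grid} gives $\mu\ge1$ and $L(q)\le C(q+\nu)/\sqrt\nu$ with an absolute constant $C$. Both bounds persist when $\re^\nu$ is embedded in $\re^p$, because $g$ can be projected onto $\re^\nu$. The lower bounds now follow from
\[
\sum_{k<\rho}\frac{2k+1}{2k+1+\nu}\ge\frac{\rho^2}{3\rho},\qquad
\sum_{k<\rho}\frac1{2k+1+\nu}\ge\frac12\ln\Big(1+\frac{2\rho}{\nu+1}\Big)\ge\frac12\ln\Big(1+\frac\rho\nu\Big).
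\]
\epf

The nonlinearity of \eqref{rule} is essential. On the worst graph, a linear algorithm can do no better than to let each agent follow its own input until common data reach everyone.

\begin{theorem}\label{thm:linear}
Under Assumptions \ref{as:graph}--\ref{as:delay}, $S_p^{\rm lin}(\rho)=Ah^2\rho^2/2$ for all $p,\rho\ge1$.
\end{theorem}

\pf
On a graph of radius $\rho$, use the schedule whose integers are $\{0,\rho,D\}$, with a small width $\eta$. It involves only linear estimates, and \eqref{repr} gives $S\le A(\rho h+\eta)^2/2$. This proves the upper bound.

For the lower bound, let $H$ be $d$-regular with $N$ vertices and girth greater than $2\rho$. Form $G$ by joining a hub to every vertex of $H$ by a separate path of $\rho$ edges. Apply Lemma \ref{lem:window} to a linear tracking algorithm, with $K=\rho$ and $s>S$. Restrict the profiles to the first coordinate axis and keep the first coordinate of $F_i$. Up to an additive constant it equals $\sum_{k,l}T_{il}^kb_l^k$ for some real coefficients $T_{il}^k$.

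By (F1), $T_{il}^k=0$ unless $l\in B_i^k$. By (F2) applied to large constant profiles, $\sum_lT_{il}^k=w_k$. For an edge $\{i,j\}$, apply (F3) to $b_l^k=\frac A2\,{\rm sgn}(T_{il}^k-T_{jl}^k)$ and to its negative. This gives
\begin{equation}\label{tv}
s\ge\frac A2\sum_{k,l}|T_{il}^k-T_{jl}^k| .
\end{equation}
For fixed $k<\rho$ and $l$, the vertices $i\in H$ with $T_{il}^k\ne0$ lie in a ball of $H$ of radius $k$, which induces a tree. Every subset $Y$ of this ball therefore has at least $(d-2)|Y|$ edges of $H$ leaving it. Integrating this inequality over the level sets of $i\mapsto|T_{il}^k|$ gives
\[
\sum_{\{i,j\}\text{ edge of }H}|T_{il}^k-T_{jl}^k|\ge(d-2)\sum_{i\in H}|T_{il}^k| .
\]
Summing \eqref{tv} over the $dN/2$ edges of $H$, we obtain $s\,dN/2\ge\frac A2(d-2)N\sum_{k<\rho}w_k$. Thus $s\ge(1-2/d)Ah^2\rho^2/2$, and we let $d\to\infty$.
\epf

In fixed dimension the orders of growth do not require special graphs. The linear growth in the next theorem is the counterpart in our model of the bound for chains in \cite{farnam}.

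\begin{theorem}\label{thm:every}
Under Assumptions \ref{as:graph}--\ref{as:delay}, for every graph $G$ and every $p$,
\begin{gather*}
\tfrac18Ah^2D\le S^*(G,p)\le\tfrac12\lambda_pAh^2\rho,\\
\tfrac14Ah\ln(1+D)\le W^*(G,p)\le28\lambda_pAh\big(1+\tfrac12\ln\rho\big).
\end{gather*}
\end{theorem}

\pf
The upper bounds follow from Theorem \ref{thm:upper}. For the lower bounds, apply Lemma \ref{lem:window} with $K=\lceil D/2\rceil$. Fix a shortest path $i_0,\dots,i_D$, a unit vector $\xi$, and $\mathbf c\in(\re^p)^K$. For $k<K$ put $q=2k+1\le D$ and $M_k=\lfloor D/q\rfloor$. To the edge $\{i_m,i_{m+1}\}$ assign the admissible profile $b^k_l=c_k+A\psi_l\xi$, where, with $\ell=\lfloor m/q\rfloor$,
\[
\psi_l=\begin{cases}\ell+1&\text{if }\ell<M_k\text{ and }d_{i_0l}>\ell q+k,\\ \ell&\text{otherwise.}\end{cases}
\]
The profiles of the two edges at an inner vertex $i_m$ differ only if $m=\ell q$. In that case both have $\psi=\ell$ on $B_{i_m}^k$, because $|d_{i_0l}-\ell q|\le k$ there. Similarly, $\psi=0$ on $B_{i_0}^k$ for the first edge, and $\psi=M_k$ on $B_{i_D}^k$ for the last edge.

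Write $F_i(\mathbf c)$ for the value of $F_i$ at the constant profiles $b^k_l=c_k$, and put $\omega=(AM_k\xi)_{k<K}$. Then (F1) and (F3) give $\|F_{i_D}(\mathbf c+\omega)-F_{i_0}(\mathbf c)\|\le Ds$. The same holds with the two ends exchanged. Traversing the path back and forth $N$ times and using (F2), we get
\[
2NA\sum_{k<K}w_kM_k\le2NDs+2E .
\]
Hence $s\ge(A/D)\sum_{k<K}w_kM_k$. For positions, $M_k\ge1$ gives $s\ge Ah^2K^2/(2D)\ge Ah^2D/8$. For velocities, $M_k\ge D/(4k+2)$ gives $s\ge\frac14Ah\ln(2K+1)$.
\epf

\begin{remark}\label{rem:track}
The tracking error in Theorem \ref{thm:upper}(a) is within a factor of four of the best possible, up to $\varepsilon$. Indeed, one end $i$ of a diameter satisfies $\frac1n\sum_ld_{il}^2\ge D^2/4$. Take $K=D$, and compare the two windows with $b_l^k=0$ on $B_i^k$ and $b_l^k=\pm A\xi$ elsewhere. They give the same $x_i(T)$, while the values of $\bar r(T)$ differ by $Ah^2\frac1n\sum_ld_{il}^2$. Choosing the worse sign in each successive window forces $\limsup_{t\to\infty}\|x_i-\bar r\|\ge Ah^2D^2/8$.
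\end{remark}

\begin{remark}
The dependence on $p$ in Theorem \ref{thm:main} is a property of the worst graph. On a ring, the plain average over $B_i^k$ satisfies the bound of Lemma \ref{lem:rule} with $1/(2k+1)$ in place of $\sigma_k$ for $k<\rho$, in every dimension. Our extremal networks are large and contain a hub of high degree, and we have not optimized their size.
\end{remark}

\section{Numerical Example}

The following values are computed from the formulas above. Let $A=1\,{\rm m/s^2}$, $h=20$ ms and $\rho=50$, so that $Ah^2/2=0.2$ mm.
\begin{center}
\begin{tabular}{lll}
\hline
Algorithms & Dimension & Optimal spacing error on the worst graph\\
\hline
all & $p=1$ & $1$ cm\\
all & $p=3$ & between $1$ cm and $1.49$ cm\\
all & supremum over $p$ & $6.67$ cm (rounded)\\
linear & any $p$ & $50$ cm\\
\hline
\end{tabular}
\end{center}
By Remark \ref{rem:track}, every algorithm has a worst-case tracking error of at least $12.5$ cm on every graph of this radius. In three dimensions, neighbors can thus be kept much closer to each other than to the average, but on the worst graphs only by a nonlinear algorithm.

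\section{CONCLUSIONS}

When only the deviations among the input accelerations are bounded, any latency forces a spacing error. For deterministic algorithms with bounded tracking errors, we determined its worst-case value over graphs of radius at most $\rho$. The value is exact on the line, in the supremum over dimensions, and for linear algorithms. It is asymptotically exact in each fixed dimension, and known up to an absolute factor in all cases. A velocity free filter that averages the centers of nested sets approaches these values. The filter assumes a known graph and noise-free links of unlimited capacity, and the optimal error under a bandwidth constraint is left open.

\begin{thebibliography}{99}\small

\bibitem{kia} S.~S. Kia, B.~Van Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and S.~Mart\'inez, ``Tutorial on dynamic average consensus: the problem, its applications, and the algorithms,'' \emph{IEEE Control Systems Magazine}, vol.~39, 2019.

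\bibitem{chen2012} F.~Chen, Y.~Cao, and W.~Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Automatic Control}, vol.~57, 2012.

\bibitem{chen2015} F.~Chen, W.~Ren, W.~Lan, and G.~Chen, ``Distributed average tracking for reference signals with bounded accelerations,'' \emph{IEEE Trans. Automatic Control}, vol.~60, 2015.

\bibitem{ghapani} S.~Ghapani, W.~Ren, F.~Chen, and Y.~Song, ``Distributed average tracking for double-integrator multi-agent systems with reduced requirement on velocity measurements,'' arXiv:1507.04780, 2015. Statements are cited from the arXiv version.

\bibitem{edcho} R.~Aldana-L\'opez, R.~Arag\"u\'es, and C.~Sag\"u\'es, ``EDCHO: High order exact dynamic consensus,'' \emph{Automatica}, vol.~131, 2021.

\bibitem{redcho} R.~Aldana-L\'opez, R.~Arag\"u\'es, and C.~Sag\"u\'es, ``REDCHO: Robust exact dynamic consensus of high order,'' \emph{Automatica}, vol.~141, 2022.

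\bibitem{moradian} H.~Moradian and S.~S. Kia, ``On robustness analysis of a dynamic average consensus algorithm to communication delay,'' arXiv:1805.07456, 2018.

\bibitem{bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Automatic Control}, vol.~57, 2012.

\bibitem{farnam} A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{fan} R.~Fan and N.~Lynch, ``Gradient clock synchronization,'' \emph{Distributed Computing}, vol.~18, 2006.

\bibitem{llw} C.~Lenzen, T.~Locher, and R.~Wattenhofer, ``Tight bounds for clock synchronization,'' \emph{Journal of the ACM}, vol.~57, 2010.

\bibitem{fugger} M.~F\"ugger and T.~Nowak, ``Fast multidimensional asymptotic and approximate consensus,'' arXiv:1805.04923, 2018.

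\bibitem{melnyk} D.~Melnyk, ``Faster convergence of multidimensional approximate agreement via smallest enclosing balls,'' arXiv:2609.01490, 2026.

\bibitem{py} K.~Przes{\l}awski and D.~Yost, ``Continuity properties of selectors and Michael's theorem,'' \emph{Michigan Mathematical Journal}, vol.~36, 1989.

\bibitem{lind} J.~Lindenstrauss, ``On nonlinear projections in Banach spaces,'' \emph{Michigan Mathematical Journal}, vol.~11, 1964.

\bibitem{debruijn} N.~G. de Bruijn, ``Algebraic theory of Penrose's non-periodic tilings of the plane, I, II,'' \emph{Indagationes Mathematicae}, vol.~43, 1981.

\bibitem{willett} R.~Willett, ``Property A and graphs with large girth,'' \emph{Journal of Topology and Analysis}, vol.~3, 2011.

\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{es} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.

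\bibitem{kashin} B.~S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, 1977.

\bibitem{ball} K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, Cambridge University Press, 1997, Lecture~4.

\end{thebibliography}

\end{document}
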